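\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\att}{\mathrm{ATT}}
\newcommand{\ind}{\mathrm{I}}
\newcommand{\trd}{t_{\mathrm{RD}}}

\title{Proving Difference-in-Discontinuities Identification \\ Without Bias Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A difference-in-discontinuities (diff-in-disc) design separates two policies that share a cutoff by comparing the jump in outcomes across periods. Leventer and Nevo showed that, under restrictions on who is at the cutoff, the design remains valid when units can change sides between periods. Their proof uses two decompositions to split the bias into four terms, and then shows that each term vanishes. We prove the same theorem, under the same assumptions, with one application of the law of total expectation and no decomposition of the bias. The argument extends to any number of periods and unit types, giving one result that contains both of their identification theorems.
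\end{abstract}

\section{Introduction}

A regression discontinuity (RD) design reads the effect of a treatment from the jump in mean outcomes at an eligibility cutoff \citep{hahn2001}. If a second, confounding treatment starts at that cutoff, the jump reflects both. The diff-in-disc design of \citet{grembi2016} therefore subtracts the jump in a comparison period, when only the confounding treatment changes at the cutoff. In their application, both fiscal rules and mayors' pay depend on whether an Italian municipality has 5,000 residents. Populations change, however, so the two jumps need not describe the same municipalities. \citet[Theorem~2]{leventer2026}, henceforth LN, give conditions under which the subtraction still recovers the effect on the treated.

In this paper we give a simpler proof of that theorem. Classify the units at the cutoff in one period by their side of the cutoff in the other. LN assume that the shares of the two classes do not jump at the cutoff. The observed jump is then the treatment effect, if there is one, plus an average of two class-specific confounding jumps. These two numbers are assumed not to change over time. Their average is therefore also unchanged if the shares stay the same, or if the two numbers are equal, and these are the two cases of the theorem. Written out, the proof has one displayed equation and uses no lemma.

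The closest earlier argument, and the only other proof of the theorem known to us, is that of LN. They first compute the bias without the identifying assumptions, by decomposing each period's jump (their Lemma~2) and then the change between periods (their Lemma~3). Both steps are decompositions in the manner of \citet{kitagawa1955}, in which a cross term pairing one population's shares with another's means is added and subtracted. We impose the assumptions before averaging, and neither cross term arises. The model, the assumptions and the idea of conditioning on the other period's side are LN's. Their proof is already elementary, and what we gain is economy rather than a new technique.

The paper is also related to work on RD with covariates, where averaging conditional jumps over a covariate distribution is a familiar device \citep{frolich2019,peng2019}. In particular, \citet{peng2019} point out that the usual RD estimand need not be such an average when the covariate distribution jumps at the cutoff. For diff-in-disc with a fixed running variable, see also \citet{butts2021} and \citet{picchetti2024}. Our proofs do not rely on any of these results.

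Section~\ref{sec:two} states the theorem and compares the two proofs. Section~\ref{sec:multi} turns to multiple periods, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the proofs.

\section{Identification with a time-varying running variable}\label{sec:two}

This section uses the model and definitions of LN (Section~4.1), with the unit index suppressed.

\subsection{Setup}\label{sec:setup}

There is a comparison period $t_0$ and an RD period $\trd$. Let $\delta_t=\ind\{t=\trd\}$. In period $t$ a unit has running variable $R_t$, confounding treatment $V_t=\ind\{R_t\ge c\}$ and treatment of interest $W_t=\delta_tV_t$. Potential outcomes $Y_t(\mathbf w,\mathbf v)$ may depend on the treatments of both periods, and the observed outcome is $Y_t=Y_t(\mathbf W,\mathbf V)$. Write $Y_t[w,x]$ for the potential outcome in which $(W_t,V_t)$ is set to $(w,x)$ and the other period's treatments keep their realized values.

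Let $U_t$ be the unit's side in the other period, so that $U_{t_0}=V_{\trd}$ and $U_{\trd}=V_{t_0}$. For $v,w,x\in\{0,1\}$, define the side shares and conditional means
\[
\pi_{t,(+)}(v)=\lim_{r\downarrow c}\Pr(U_t=v\mid R_t=r),\qquad
\mu_{t,(w,x),(+)}(v)=\lim_{r\downarrow c}\E\bigl[Y_t[w,x]\mid R_t=r,\ U_t=v\bigr].
\]
The subscript $(-)$ denotes the limits as $r\uparrow c$.\footnote{As usual in RD, we use versions of the conditional means for which the law of total expectation holds at every $r$ near $c$. A limit is said to exist only if it is finite.}

\begin{assumption}\label{ass:limits}
These one-sided limits exist in both periods.
\end{assumption}

\noindent
The observed discontinuity, the conditional confounding discontinuity and the local average effect on the treated are
\begin{align*}
D_t&=\lim_{r\downarrow c}\E[Y_t\mid R_t=r]-\lim_{r\uparrow c}\E[Y_t\mid R_t=r],\\
\alpha_{t,0}(v)&=\mu_{t,(0,1),(+)}(v)-\mu_{t,(0,0),(-)}(v),\\
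\att(\trd)&=\sum_{v}\pi_{\trd,(+)}(v)\bigl[\mu_{\trd,(1,1),(+)}(v)-\mu_{\trd,(0,1),(+)}(v)\bigr].
\end{align*}

\subsection{The problem: three sources of bias}\label{sec:problem}

Three examples show what the assumptions have to exclude. They are not used in the proof. Take $c=0$, and let each unit pick a period $t$ by a fair coin. Draw $R_t$ uniformly from $(-1,1)$. Draw the other running variable uniformly from $(2,3)$, with probability $p_{t,(+)}$ if $R_t\ge0$ and $p_{t,(-)}$ if $R_t<0$, and otherwise uniformly from $(-3,-2)$. Only units that picked $t$ are near the cutoff in period $t$, so $\pi_{t,(\pm)}(1)=p_{t,(\pm)}$. These four probabilities equal $1/2$ unless stated otherwise.

\begin{enumerate}
\item[(a)] \emph{The confounding changes over time.} Let $Y_t(\mathbf w,\mathbf v)=\delta_tv_t$. Then $\alpha_{t,0}(v)=\delta_t$ and $D_{\trd}-D_{t_0}=1$.
\item[(b)] \emph{The shares jump at the cutoff.} Let $Y_t(\mathbf w,\mathbf v)$ be the other period's entry of $\mathbf v$, and let $p_{s,(-)}=1/4$ in one period $s$. Then every $\alpha_{t,0}(v)$ is zero, but $D_s=1/4$ while the other period has no jump.
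\item[(c)] \emph{The shares change over time and the confounding is heterogeneous.} Let $Y_t(\mathbf w,\mathbf v)=v_{t_0}v_{\trd}$ and $p_{\trd,(\pm)}=3/4$. Then $\alpha_{t,0}(v)=v$ and $D_{\trd}-D_{t_0}=3/4-1/2=1/4$.
\end{enumerate}
In each example the diff-in-disc is nonzero, although $W$ has no effect.

\subsection{Identification}\label{sec:id}

The first two identifying assumptions exclude examples (a) and (b), respectively.

\begin{assumption}[Constant conditional confounding discontinuity]\label{ass:const}
$\alpha_{t,0}(v)$ does not depend on $t$.
\end{assumption}

\begin{assumption}[Continuous side shares]\label{ass:cont}
$\pi_{t,(+)}=\pi_{t,(-)}$ in both periods.
\end{assumption}

\noindent
Either of the next two excludes example (c).

\begin{assumption}[Composition stability]\label{ass:stable}
$\pi_{\trd,(+)}=\pi_{t_0,(+)}$.
\end{assumption}

\begin{assumption}[Homogeneous confounding]\label{ass:homog}
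$\alpha_{t_0,0}(0)=\alpha_{t_0,0}(1)$.
\end{assumption}

\noindent
Assumptions~\ref{ass:limits}--\ref{ass:homog} are LN's Assumptions 6--10, in the same order.

\begin{theorem}[LN, Theorem 2]\label{thm:main}
In the setup of Section~\ref{sec:setup}, let Assumptions~\ref{ass:limits}--\ref{ass:cont} hold, together with at least one of Assumptions~\ref{ass:stable} and~\ref{ass:homog}. Then $\att(\trd)=D_{\trd}-D_{t_0}$.
\end{theorem}

\noindent
LN reach this conclusion through the identity
\[
D_{\trd}-D_{t_0}=\att(\trd)+S_{\trd}-S_{t_0}+C_{t_0,\trd}+T_{t_0,\trd}.
\]
They derive formulas for the within-period terms $S_t$, the between-period term $C$ and the trend term $T$, factor $S_t$ and $C$ using the fact that there are two classes, and check that all four terms are zero. The proof in Appendix~\ref{app:proofs} constructs none of these terms. Assumption~\ref{ass:cont} leaves one set of weights in each period, and Assumption~\ref{ass:const} leaves one function to be averaged, so it only remains to compare two averages of that function.

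No identifying hypothesis can be omitted. Example (a) violates only Assumption~\ref{ass:const}. Example (b) violates only Assumption~\ref{ass:cont}, and only in period $s$. Example (c) satisfies Assumptions~\ref{ass:limits}--\ref{ass:cont} but neither of the last two.

\section{Identification with multiple periods}\label{sec:multi}

LN's other identification theorem, their Theorem~1, allows many periods and any known trend, but requires a fixed running variable. Since our argument does not depend on there being two classes or two periods, it covers both settings at once. Theorem~\ref{thm:main} does not rely on this section.

\subsection{Setup}\label{sec:setup-multi}

Divide finitely many periods into non-empty sets $\mathcal T_0$ and $\mathcal T_{\mathrm{RD}}$, let $V_t=\ind\{R_t\ge c\}$ and $W_t=V_t\ind\{t\in\mathcal T_{\mathrm{RD}}\}$, and fix $\trd\in\mathcal T_{\mathrm{RD}}$. Let $U_t$ now be any unit type, with values in a finite set common to all periods. Let $Y_t^0$ be the untreated outcome against which the effect is measured. We require only that $Y_t^0=Y_t$ when $R_t<c$. Define $D_t$ as before, let
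\[
\att(t)=\lim_{r\downarrow c}\E[Y_t-Y_t^0\mid R_t=r],
\]
and let $\alpha_{t,0}(u)$ be the jump at $c$ of $\E[Y_t^0\mid R_t=r,\ U_t=u]$.

\begin{assumption}[Limits and continuous type shares]\label{ass:m-limits}
For all $t$ and $u$, the means of $Y_t$ and $Y_t^0$ given $R_t=r$ and $U_t=u$ have one-sided limits at $c$, and $\Pr(U_t=u\mid R_t=r)$ has a two-sided limit $\pi_t(u)$.
\end{assumption}

\subsection{Identification}

The next two assumptions adapt LN's Assumptions 4 and 5 to this setup.

\begin{assumption}[No effect in comparison periods]\label{ass:m-noant}
$\att(t)$ vanishes on $\mathcal T_0$.
\end{assumption}

\begin{assumption}[Known conditional trend]\label{ass:m-trend}
There is a known function $g$ such that $\alpha_{\trd,0}(u)=g\bigl((\alpha_{t,0}(u))_{t\in\mathcal T_0}\bigr)$ for every $u$.
\end{assumption}

\noindent
Let $\mathcal H\subseteq\mathcal T_0$ be the set of comparison periods in which $\alpha_{t,0}(u)$ varies with $u$.

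\begin{theorem}\label{thm:multi}
In the setup of Section~\ref{sec:setup-multi}, let Assumptions~\ref{ass:m-limits}--\ref{ass:m-trend} hold. Suppose that $\pi_t=\pi_{\trd}$ for all $t\in\mathcal H$, and that $g$ is jointly affine in the arguments indexed by $\mathcal H$ when the others are held fixed. Then
\[
\att(\trd)=D_{\trd}-g\bigl((D_t)_{t\in\mathcal T_0}\bigr).
\]
\end{theorem}

\noindent
To recover LN's Theorem~1, take a fixed running variable, a single type and $Y_t^0=Y_t(\mathbf 0,\mathbf V)$. Units below the cutoff are never treated, so $Y_t^0=Y_t$ for them, and $\att(t)$ and $\alpha_{t,0}$ are the quantities of LN's Section~3. Assumptions~\ref{ass:m-limits}--\ref{ass:m-trend} follow from their Assumptions 2, 4 and 5. The set $\mathcal H$ is empty, so $g$ is unrestricted. Their own proof of this case is a direct substitution, which we do not claim to shorten.

Theorem~\ref{thm:main} is the case of two periods with $U_t$ the other period's side, $Y_t^0=Y_t[0,V_t]$ and $g$ the identity. There Assumption~\ref{ass:m-noant} holds because $Y_{t_0}^0=Y_{t_0}$. More generally, if $g$ is a weighted sum, as under a constant or linear trend, each comparison period needs either the composition of the RD period or homogeneous confounding. Which of the two holds may differ across periods.

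\section{Conclusion}\label{sec:conclusion}

We showed that diff-in-disc identification with a time-varying running variable reduces to comparing two averages of one function. This removes both decompositions from the proof, and the same comparison handles more periods and more types. LN's decompositions remain useful for a different question, namely the size of the bias when the assumptions fail.

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Assumptions~\ref{ass:const} and~\ref{ass:cont} we may write $a(v)=\alpha_{t,0}(v)$ and $\pi_t(v)=\pi_{t,(\pm)}(v)$. The observed outcome is $Y_t[\delta_t,1]$ above the cutoff and $Y_t[0,0]$ below it. Expand $\E[Y_t\mid R_t=r]$ over the two values of $U_t$, and let $r\to c$ from each side, using Assumption~\ref{ass:limits}. This gives
\[
D_t=\sum_v\pi_t(v)\bigl[\mu_{t,(\delta_t,1),(+)}(v)-\mu_{t,(0,0),(-)}(v)\bigr]
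=\delta_t\,\att(\trd)+\sum_v\pi_t(v)\,a(v),
\]
where the second equality substitutes $\mu_{t,(0,0),(-)}(v)=\mu_{t,(0,1),(+)}(v)-a(v)$. The last sum is the same in both periods: under Assumption~\ref{ass:stable} its weights do not depend on $t$, and under Assumption~\ref{ass:homog} it is an average of a constant. Hence $D_{\trd}-D_{t_0}=\att(\trd)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Since $Y_t^0=Y_t$ below the cutoff, $D_t-\att(t)$ is the jump at $c$ of $\E[Y_t^0\mid R_t=r]$. Expanding this mean over the values of $U_t$ and using Assumption~\ref{ass:m-limits},
\begin{equation}\label{eq:avg}
D_t-\att(t)=\sum_u\pi_t(u)\,\alpha_{t,0}(u).
\end{equation}
For $t\in\mathcal T_0$ the left side is $D_t$, by Assumption~\ref{ass:m-noant}. On the right side we may replace $\pi_t$ by $\pi_{\trd}$, because the two are equal if $t\in\mathcal H$ and $\alpha_{t,0}$ is constant otherwise. Thus $(D_t)_{t\in\mathcal T_0}=\sum_u\pi_{\trd}(u)\,\mathbf a(u)$, where $\mathbf a(u)=(\alpha_{t,0}(u))_{t\in\mathcal T_0}$.

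The vectors $\mathbf a(u)$ differ only in the coordinates in $\mathcal H$, in which $g$ is affine, so $g$ commutes with averaging them. By \eqref{eq:avg} and Assumption~\ref{ass:m-trend},
\[
D_{\trd}-\att(\trd)=\sum_u\pi_{\trd}(u)\,g\bigl(\mathbf a(u)\bigr)
=g\Bigl(\sum_u\pi_{\trd}(u)\,\mathbf a(u)\Bigr)
=g\bigl((D_t)_{t\in\mathcal T_0}\bigr).\qedhere
\]
\end{proof}

\end{document}
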